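\documentclass[journal, 9pt]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{definition}{\bfseries Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\view}{\mathsf{View}}
\newcommand{\Sum}{\mathsf{Sum}}
\newcommand{\Or}{\mathsf{Or}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\protocolbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{0.96\columnwidth}#1\end{minipage}}\par\medskip}

\title{Information-Theoretic Privacy in Distributed Average Consensus on Unbounded Nonnegative Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

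\begin{document}

\maketitle

\begin{abstract}
We give a distributed average consensus protocol for nonnegative integer inputs on which no upper bound is known. In a connected network of $n$ agents, with private links and $n$ known, the protocol halts with probability one, always outputs the exact average, and is perfectly private against every set of passive adversarial agents that is not a vertex cut. Gupta, Katz and Chopra obtained this privacy guarantee for inputs below a public bound. For unbounded nonnegative inputs, Chor, Ger\'eb-Graus and Kushilevitz obtained perfect privacy when a majority is honest. If the inputs add up to $S$ and values are aggregated along a spanning tree, our protocol sends $O(\log(S+1)+n^2)$ bits per link in expectation. If the output may be wrong with probability $\delta$, the cost becomes $O(\log(n(S+1)/\delta))$ bits and privacy remains perfect. Among countable input sets in $\R^d$ that contain zero and are closed under addition, we determine those that allow exact and private averaging on a given connected network. When the network has a cycle, the signed integers and the nonnegative rationals do not.
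\end{abstract}

\section{\bfseries Introduction}
\label{sec:intro}

In distributed average consensus, agents that can talk only to their neighbors compute the mean of the numbers they hold. These numbers are often counts or amounts, such as votes, energy readings or financial exposures, which their owners do not want to disclose. The threat we consider is a coalition of passive adversarial agents, who run the protocol correctly and then pool what they have seen.

Gupta, Katz and Chopra~\cite{gkc} showed that such a coalition can be prevented from learning anything beyond the average, provided that it is not a vertex cut of the network. Their theorem assumes that the inputs lie in $\{0,\ldots,q-1\}$ for a public number $q$. The agents mask their inputs modulo an integer $p>n(q-1)$, so a guess of $q$ that is too small can give a wrong answer without warning. The obvious ways of finding $q$ violate privacy. Computing the largest input, or raising a guess until no agent objects, separates the honest inputs $(10,0)$ from $(5,5)$.

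We remove the bound from the theorem. The output stays exact, the privacy stays perfect, and the same coalitions are tolerated, including those that contain most of the agents. The communication grows only logarithmically with the actual sum of the inputs.

\subsection{\bfseries Prior Work}

{\bf Modular masking protocols} place random values on the links so that they cancel in the total. The idea appears in Chaum's dining cryptographers protocol~\cite{chaum}. It is used for complete networks by Abbe et al.~\cite{abbe}, and for general networks in~\cite{gkc} (bounded integers) and~\cite{gkc19} (bounded reals). Recent work on secure summation finds optimal communication and randomness rates in several models~\cite{zhaosun,zhang,sun}, with inputs from a fixed finite field. Bonawitz et al.~\cite{bonawitz} tune the quantization range to make wrap-around rare. We use modular masking as a subroutine, and choose the modulus privately in a way that rules out wrap-around.

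{\bf Private computation over infinite domains} was studied by Chor, Ger\'eb-Graus and Kushilevitz~\cite{cgk}, whose work is the closest to ours. On a complete network, they showed that addition of nonnegative integers is private against $\lfloor (n-1)/2\rfloor$ agents, while addition of arbitrary integers is not private against even one. With an honest majority, generic secure computation~\cite{bgw} can compare the sum with larger and larger thresholds. We keep this outer loop, but the generic comparison is not available against larger coalitions. Our replacement raises the number of adversarial agents tolerated on a complete network from $\lfloor (n-1)/2\rfloor$ to any number.

{\bf Nonlinear computation from sums} is possible to some extent without an honest majority. Halevi, Ishai, Kushilevitz and Rabin~\cite{hikr18,hikr23} compute the OR of bits by adding random group elements, so that a coalition learns only the OR of the honest bits. They also compute a sum capped at a threshold by adding random low-rank matrices~\cite{hikr23}. These encodings have a small probability of error. Doubling the cap would give a statistical solution to our problem, with messages of length polynomial in the sum. We borrow both devices, but use the matrices for another purpose, namely to remove the error from the OR.

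{\bf Noise-based protocols} accept unbounded real inputs. They either perturb the output, as in differentially private consensus~\cite{nozari}, or limit how well an input can be estimated~\cite{mo}. They do not make the adversary's view identically distributed for all honest inputs with the same sum, which is what we require.

We know of no published protocol for unbounded nonnegative inputs that, for general $n$, is exact and perfectly private against a dishonest majority, even on a complete network.

\subsection{\bfseries Summary of Our Contributions}

Our protocol has two phases, which are specified in Section~\ref{sec:pm}.

\begin{enumerate}
\item The agents look for an upper bound on the sum. Each agent draws a secret random \emph{budget} from a geometric distribution. The agents check that the budgets add up to at most a public number $B$, and then that no input exceeds its owner's budget. If either check fails, they try again on a larger scale.
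\item The agents run the protocol of~\cite{gkc} modulo $B+1$.
\end{enumerate}

The order of the two checks is what makes the first phase private. Once the first check has passed, the honest budgets are uniformly distributed over all ways of splitting their total. The number of splittings that cover the honest inputs depends only on the sum of those inputs. A related property of exponential variables is used to estimate sums by gossip~\cite{ms}; here it yields a certain bound rather than an estimate.

Theorem~\ref{thm:main} states the resulting guarantee for nonnegative integer inputs and passive coalitions that are not vertex cuts. Compared with~\cite{gkc}, the price is a random running time and, for exact output, an additive $O(n^2)$ expected bits per link.

Section~\ref{sec:ext} shows how far the assumptions on the inputs can be weakened. In~\cite{gkc} the inputs have a known lower bound, a known precision and a known upper bound. By Theorem~\ref{thm:char}, once the upper bound is dropped, neither of the other two can be dropped as well on any network with a cycle. By Theorem~\ref{thm:rounds}, on such a network the number of rounds cannot be bounded independently of the inputs. The proofs of these two limitations adapt the impossibility argument of~\cite{cgk}.

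\section{\bfseries Notation and Preliminaries}
\label{sec:not}

We write $\N=\{0,1,2,\ldots\}$, $\Z_p$ for the integers modulo $p$, and $\F_2$ for the field with two elements. Logarithms are to base $2$. For a vector $u$ indexed by agents and a set $A$ of agents, $u_A$ is the restriction of $u$ to $A$, and
\[
u(A)=\sum_{i\in A}u_i .
\]

The network is a connected simple undirected graph $\G=\{\V,\E\}$ with $\V=\{1,\ldots,n\}$ and $n\ge2$. The neighbors of agent $i$ form the set $\mathcal N_i$. The set of adversarial agents is denoted by $\C$.

\begin{definition}
The \emph{honest components} are the vertex sets of the connected components left when $\C$ is deleted from $\G$. The set $\C$ is a \emph{vertex cut} if there are at least two of them. The graph is \emph{$(t+1)$-connected} if it has no vertex cut of size at most $t$.
\end{definition}

The letter $H$ always stands for an honest component.

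\subsection{\bfseries Problem Formulation}

Agent $i$ holds an input $s_i$ from a public set $\M$, and $S=s(\V)$. Unless stated otherwise, $\M=\N$.\footnote{Integers with any known lower bound are handled by subtracting that bound.} The agents know $n$, but they do not know $\C$. They have independent private randomness and exchange finite bit strings in synchronous rounds. Local computation is not counted in the cost. We assume the following throughout.

\begin{itemize}
\item[\textbf{A1:}] A message sent on a link can be read only by the two endpoints of that link.
\end{itemize}

A protocol must halt with probability one on every input. It has \emph{error $\delta$} if, on every input, all agents output $S/n$ with probability at least $1-\delta$. It is \emph{exact} if it has error $0$.

\begin{definition}
The random variable $\view_\C(s)$ consists of the inputs and random choices of the agents in $\C$, and of the messages they send and receive in each round, when the input vector is $s$.
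\end{definition}

The next definition is that of~\cite{gkc}, with $\M$ in place of a finite range.

\begin{definition}
\label{def:priv}
A protocol is \emph{(perfectly) $\C$-private} if $\view_\C(s)$ and $\view_\C(s')$ have the same distribution whenever $s,s'\in\M^n$ satisfy $s_\C=s'_\C$ and $s(\V)=s'(\V)$.
\end{definition}

We call $s$ and $s'$ \emph{$\C$-equivalent} if $s_\C=s'_\C$ and $s(H)=s'(H)$ for every honest component $H$. If $\C$ is not a vertex cut, these are exactly the pairs in Definition~\ref{def:priv}.

\section{\bfseries Privacy Protocol}
\label{sec:pm}

All communication takes place inside the following subroutine, which is the protocol of~\cite{gkc} over a finite abelian group $\Gamma$.

\protocolbox{
{\bf Subroutine $\Sum$ in $\Gamma$.} Agent $i$ contributes $u_i\in\Gamma$.
\begin{enumerate}
\item Agent $i$ sends a fresh uniform $r_{ij}\in\Gamma$ to every $j\in\mathcal N_i$, and forms its effective input
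\[
\tilde u_i=u_i+\sum_{j\in\mathcal N_i}(r_{ji}-r_{ij}).
\]
\item Using a non-private protocol $\Pi$, all agents obtain $\tilde u(\V)$, which equals $u(\V)$.
\end{enumerate}}

Here $\Pi$ is any protocol that computes the sum exactly in a number of rounds known to the agents, for example flooding. As in~\cite{gkc}, our analysis gives the adversary all effective inputs and all messages of $\Pi$. Thus $\Sum$ needs Assumption~\textbf{A1} only in its first step. When we count bits, $\Pi$ passes partial sums up a fixed spanning tree and passes the total back down. A call then puts at most $4\lceil\log|\Gamma|\rceil$ bits on each link. We do not count the one-time construction of the tree, which does not involve the inputs.

The second subroutine tells the agents whether any of them objects. Its fast mode is the standard randomized OR~\cite{hikr18,hikr23}, which errs when the random vectors cancel. Its exact mode first verifies that they cannot cancel.

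\protocolbox{
{\bf Subroutine $\Or$.} Agent $i$ holds a bit $x_i$.
\begin{enumerate}
\item \emph{Exact mode:} Agent $i$ draws independent uniform $v_i,w_i\in\F_2^n$. The agents call $\Sum$ in $\F_2^{n\times n}$ to obtain
\[
Q=\sum_i v_iw_i^T .
\]
They repeat this with fresh vectors until $Q$ is invertible.

\emph{Fast mode with parameter $\ell$:} Agent $i$ draws a uniform $v_i\in\F_2^\ell$.
\item The agents call $\Sum$ to obtain $\sum_i x_iv_i$. They return $0$ if this vector is zero, and $1$ otherwise.
\end{enumerate}}

The third subroutine tries to certify that $S\le 4^\ell$.

\protocolbox{
{\bf Subroutine $\Test(\ell)$.} Let $\theta=1-2^{-\ell}$ and $B=4^\ell$.
\begin{enumerate}
\item Agent $i$ draws $\gamma_i\in\N$ with $\Pr[\gamma_i=m]=(1-\theta)\theta^m$, and takes $g_i=\min\{\gamma_i,B+1\}$ as its budget. The agents call $\Sum$ in $\Z_{n(B+1)+1}$ to obtain the integer $g(\V)$. If $g(\V)>B$, they reject and skip step~2.
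\item Agent $i$ sets $x_i=1$ if $s_i>g_i$, and $x_i=0$ otherwise. The agents run $\Or$. They accept if it returns $0$, and reject otherwise.
\end{enumerate}}

\protocolbox{
{\bf The protocol}, with parameter $0\le\delta<1$.

If $\delta=0$, let $\ell_0=n^2$ and use the exact mode of $\Or$. If $\delta>0$, let $\ell_0=\lceil\log(n/\delta)\rceil$ and use the fast mode with parameter $\ell$ inside $\Test(\ell)$. Let $\ell_k=2^k\ell_0$.
\begin{enumerate}
\item Run $\Test(\ell_1),\Test(\ell_2),\ldots$ with fresh randomness until a test accepts. Let $B$ be the bound used in that test.
\item Call $\Sum$ in $\Z_{B+1}$ on the values $s_i\bmod(B+1)$. Read the result as an integer in $\{0,\ldots,B\}$ and output it divided by $n$.
\end{enumerate}}

\noindent{\bf Correctness:} If all $x_i$ are zero, $\Or$ returns $0$. Suppose that $x\ne0$. Let $V$ and $W$ be the matrices with columns $v_i$ and $w_i$, so that step~2 of $\Or$ computes $Vx$. In the exact mode $Q=VW^T$ is invertible. Hence the square matrix $V$ is invertible, and $Vx\neq0$. In the fast mode $Vx$ is uniform, so it vanishes with probability $2^{-\ell}$.

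If $S>B$ and step~2 of $\Test(\ell)$ is reached, then $s(\V)>g(\V)$, so $x\neq0$. A test with $S>B$ therefore never accepts in the exact mode, and accepts with probability at most $2^{-\ell}$ in the fast mode. If the accepted test has $S\le B$, the output is $S/n$. So the output is never wrong when $\delta=0$. When $\delta>0$, we have $\ell_k\ge\ell_0+k$, and the output is wrong with probability at most
\[
\sum_{k\ge1}2^{-\ell_k}\le 2^{-\ell_0}\le\delta .
\]
Termination is proved together with the cost bounds in Appendix~\ref{app:main}.

\subsection{\bfseries Privacy Guarantee}

Call a protocol \emph{sum-based} if the agents communicate only through $\Sum$, and the results of earlier calls determine whether there is another call and in which group. An agent's contribution may depend on its input, on earlier results, and on its random choices outside $\Sum$. Our protocol is sum-based, as are $\Or$ and $\Test$.

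The \emph{reduced view} of $\C$ in such a protocol consists of $s_\C$, the random choices of $\C$ outside $\Sum$, and the sum $u(H)$ for every call and every honest component $H$. From these data one can reconstruct, call by call, the contributions of $\C$ and the results. The first lemma is the masking argument of~\cite{chaum,gkc}, extended to a sequence of calls.

\begin{lemma}
\label{lem:sum}
In a sum-based protocol, if the reduced view has the same distribution on inputs $s$ and $s'$, then so does the view. This remains true if all effective inputs and all messages of $\Pi$ are added to the view.
\end{lemma}

The proof is in Appendix~\ref{app:sum}. Next, $\Or$ must hide which honest agents object, and how many. Let
\[
X_H=\max_{i\in H}x_i .
\]
The matrix $\sum_{i\in H}v_iw_i^T$ is unchanged if we apply an invertible linear substitution to the vectors $(v_i)_{i\in H}$ and the dual substitution to the vectors $(w_i)_{i\in H}$. Such a substitution can turn any nonempty subset sum of the $v_i$ into any other. This gives the following lemma, proved in Appendix~\ref{app:or}.

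\begin{lemma}
\label{lem:or}
In either mode, the distribution of the reduced view of $\Or$ depends on $x$ only through $x_\C$ and the bits $X_H$.
\end{lemma}

The coalition may still learn $X_H$. The budgets are designed so that this bit carries no information beyond $s(H)$. For an integer $m$, let
\[
\Delta_H(m)=\{y\in\N^H: y(H)=m\},
\]
which is empty when $m<0$. Suppose that step~1 of $\Test$ passes and $g(H)=m$. We show in Appendix~\ref{app:test} that, given the reduced view of that step, $X_H=0$ with probability
\begin{equation}
\label{eq:key}
\frac{|\Delta_H(m-s(H))|}{|\Delta_H(m)|}.
\end{equation}
From this we deduce the following.

\begin{lemma}
\label{lem:test}
For every $\ell\ge1$ and in either mode, the reduced view of $\Test(\ell)$ has the same distribution on $\C$-equivalent inputs.
\end{lemma}

The three lemmas lead to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}
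\label{thm:main}
Let $\G$ be a connected undirected graph on $n$ agents, where $n$ is known, and let Assumption~\textbf{A1} hold. Let the inputs be arbitrary nonnegative integers with sum $S$, and let $0\le\delta<1$. The protocol above has the following properties.
\begin{enumerate}
\item It halts with probability one and has error $\delta$. For $\delta=0$ it is exact.
\item It is perfectly $\C$-private for every set $\C$ of passive adversarial agents that is not a vertex cut of $\G$.
\item It runs $\Pi$ an expected $O(\log\log(S+4))$ times. If $\Pi$ aggregates along a spanning tree, the expected number of bits on each link is
\[
\begin{cases}
O\big(\log(S+1)+n^2\big) & \text{if }\delta=0,\\[2pt]
O\big(\log(S+1)+\log(n/\delta)\big) & \text{if }\delta>0.
\end{cases}
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

The protocol does not depend on the size of the coalition, and no honest majority is involved.

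\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, if $\G$ is $(t+1)$-connected then the protocol is $\C$-private whenever $|\C|\le t$. If $\G$ is complete, it is $\C$-private for every $\C$.
\end{corollary}

\section{\bfseries Illustration}
\label{sec:illus}

Take the complete network on four agents, with $\C=\{3,4\}$ and $H=\{1,2\}$, so that there is no honest majority. Let $s_3=1$ and $s_4=0$. We compare the honest inputs $(3,0)$ and $(2,1)$. A common public budget of $2$ would separate them, since only the first causes an objection.

To keep the numbers small, consider $\Test(2)$ in the exact mode. Here $\theta=3/4$ and $B=16$.

\begin{enumerate}
\item Suppose that $g_3=2$, $g_4=4$ and $g(\V)=11$. The coalition deduces that $g_1+g_2=5$. Each of the six pairs $(0,5),\ldots,(5,0)$ had probability $(1/4)^2(3/4)^5$, so they are equally likely.
\item On inputs $(3,0)$, no honest agent objects exactly when $g_1\in\{3,4,5\}$. On inputs $(2,1)$, this happens exactly when $g_1\in\{2,3,4\}$. The probability is $1/2$ in both cases, as~\eqref{eq:key} predicts.
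\item In $\Or$, the coalition learns $v_1w_1^T+v_2w_2^T$. When $Q$ is invertible, this reveals the plane spanned by $v_1$ and $v_2$, but leaves its six ordered bases equally likely. Each of $v_1$, $v_2$ and $v_1+v_2$ is then a uniform nonzero vector of the plane. So objections by agent~1, by agent~2 and by both look the same.
\item If nobody objects, all agents know that $S\le11$. The second phase works modulo $17$ and returns $S=4$, so the average is $1$.
\end{enumerate}

The example also shows why step~2 of $\Test$ is skipped when $g(\V)>B$. If the coalition found that $g_1+g_2=34$, it would know that both budgets had been truncated to $17$. Continuing would then separate the inputs $(18,0)$ from $(9,9)$.

\section{\bfseries Extended Privacy}
\label{sec:ext}

\subsection{\bfseries Coalitions That Cut the Network}

The lemmas above do not require the honest agents to be connected, and Appendix~\ref{app:main} proves the following more general statement.

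\begin{corollary}
\label{cor:cut}
Under the assumptions of Theorem~\ref{thm:main}, for every $\C$, the view has the same distribution on $\C$-equivalent inputs.
\end{corollary}

Thus a vertex cut learns at most the sum of the inputs in each honest component, as it does for bounded inputs in~\cite{gkc}.

\subsection{\bfseries Other Input Sets}

Let $\M\subseteq\R^d$ be countable, contain $0$, and be closed under addition. The \emph{summands} of $z\in\M$ form the set
\[
D(z)=\{a\in\M: z-a\in\M\}.
\]
We say that a protocol is \emph{$\C$-private within $\varepsilon$} if the two distributions in Definition~\ref{def:priv} are always at total variation distance at most $\varepsilon$.

\begin{theorem}
\label{thm:char}
Let $\G$ be connected, let Assumption~\textbf{A1} hold, and let $\M$ be as above.
\begin{enumerate}
\item If $\G$ is a tree, or if $D(z)$ is finite for every $z\in\M$, then some exact protocol is perfectly $\C$-private for all $\C$ that are not vertex cuts.
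\item Otherwise, if $2\delta+3\varepsilon<1$, no protocol with error $\delta$ is $\C$-private within $\varepsilon$ for all $\C$ that are not vertex cuts.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:char}. We make no efficiency claim for the first part. It covers $\N^d$, and also $\{\log k:k=1,2,\ldots\}$, which gives the geometric mean of unbounded positive integers. On a network with a cycle, the second part excludes $\Z$, where $0$ has infinitely many summands, and the nonnegative rationals, where $1$ does. The impossibility for $\Z$ on a complete network is due to~\cite{cgk}.

\subsection{\bfseries The Number of Rounds}

The protocol of~\cite{gkc} calls $\Sum$ once, while the number of calls in ours grows slowly with $S$. Some growth is unavoidable, as we prove in Appendix~\ref{app:rounds}.

\begin{theorem}
\label{thm:rounds}
Let $\G$ be connected and contain a cycle, and let $\M=\N$. Suppose that a protocol is perfectly $\C$-private for all $\C$ that are not vertex cuts. Then for every $r$ and every $\eta>0$ there is an input on which the probability that all agents output $S/n$ within $r$ rounds is at most $\eta$.
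\end{theorem}

\section{\bfseries Summary}

For nonnegative integer inputs and private links, the vertex cut condition of~\cite{gkc} suffices for exact and perfectly private average consensus against passive adversaries, with no upper bound on the inputs. The agents find a bound by comparing their inputs with secret random budgets whose total has already been checked. Among countable input sets in $\R^d$ that contain zero and are closed under addition, this guarantee is attainable on a network with a cycle exactly when every element has finitely many summands.

We leave two questions open. Our protocol halts with probability one, and we have not shown that its running time can be bounded in the worst case by a function of $n$ and $S$. We also do not know whether the term $n^2$ in the cost of the exact protocol is necessary.

\appendix

\subsection{\bfseries Proof of Lemma~\ref{lem:sum}}
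\label{app:sum}

Consider one call. Let $u,u'\in\Gamma^n$ agree on $\C$ and have the same sum on every honest component, and put $e=u'-u$. Choose a rooted spanning tree of each honest component. For an honest agent $i$, let $f_i$ be the sum of $e$ over the subtree rooted at $i$. At the root of $H$ this sum is $e(H)=0$.

Given the values $r$, define $r'$ by $r'_{ij}=r_{ij}+f_i$ when $j$ is the parent of $i$, leaving all other values unchanged. The mask $\sum_{j\in\mathcal N_i}(r_{ji}-r_{ij})$ of an honest agent $i$ changes by
\[
\sum_{k\text{ child of }i}f_k-f_i=-e_i .
\]
So $(u,r)$ and $(u',r')$ give the same effective inputs, and the same values on all links that touch $\C$. The map $r\mapsto r'$ is a translation and preserves the uniform distribution. The execution of $\Pi$ is generated from the effective inputs and fresh randomness. Hence the distribution of what $\C$ sees in the call, including all effective inputs and all messages of $\Pi$, depends only on $\Gamma$, $u_\C$ and the sums $u(H)$.

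Now consider the whole protocol, and condition on all random choices made outside $\Sum$. The result of a call does not depend on the randomness inside it, so this fixes the sequence of calls and all contributions. The calls use independent randomness. By the previous paragraph, the conditional distribution of the view is a function of the reduced view alone, and this function is the same for every input. Averaging over the reduced view proves the lemma. \hfill$\blacksquare$

\subsection{\bfseries Proof of Lemma~\ref{lem:or}}
\label{app:or}

Let $x$ and $x'$ agree on $\C$ and give the same bits $X_H$. For each $H$, the vectors $x_H,x'_H\in\F_2^H$ are both zero or both nonzero. So there is an invertible matrix $A_H$ over $\F_2$ with $A_Hx'_H=x_H$.

In each trial of step~1, let $V_H$ and $W_H$ be the matrices with columns $v_i$ and $w_i$ for $i\in H$. In every trial and for every $H$, replace them by
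\[
V'_H=V_HA_H,\qquad W'_H=W_H(A_H^{-1})^T .
\]
In each trial this is a fixed bijection of the honest agents' choices. It therefore preserves their distribution, which is uniform and independent across trials. Moreover,
\[
V'_H(W'_H)^T=V_HW_H^T,\qquad V'_Hx'_H=V_Hx_H .
\]
By the first identity, every trial has the same component sums and the same matrix $Q$ as before, so step~1 stops at the same trial. By the second, step~2 has the same component sums. Thus $x'$ with the new choices produces the same reduced view as $x$ with the old ones. In the fast mode the same argument applies, with a single trial and without $W$. \hfill$\blacksquare$

\subsection{\bfseries Proof of Lemma~\ref{lem:test}}
\label{app:test}

Let $Y$ consist of the random choices of $\C$ used to draw its budgets, together with the integers $g(H)$ for all $H$. The modulus in step~1 exceeds every possible sum of budgets, so the reduced view of that step is $(s_\C,Y)$. The distribution of $Y$ does not depend on the inputs, and $Y$ determines $g(\V)$. If $g(\V)>B$, the test ends here.

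Fix a possible value of $Y$ with $g(\V)\le B$. The budgets are drawn independently, and the conditioning constrains each component separately. Hence the vectors $g_H$ remain independent.

Fix $H$ and let $m=g(H)$. Budgets are nonnegative, so $m\le B$. Every entry of every $y\in\Delta_H(m)$ is therefore at most $B$ and is not affected by truncation. Before conditioning,
\[
\Pr[g_H=y]=\prod_{i\in H}(1-\theta)\theta^{y_i}=(1-\theta)^{|H|}\theta^{m}.
\]
This does not depend on $y$. So, given $Y$, the vector $g_H$ is uniform on $\Delta_H(m)$.

We have $X_H=0$ exactly when $g_i\ge s_i$ for all $i\in H$. The map $y\mapsto y-s_H$ is a bijection from the set of $y\in\Delta_H(m)$ with this property onto $\Delta_H(m-s(H))$. This proves~\eqref{eq:key}.

Given $Y$, the bits $X_H$ are thus independent, and their distributions depend on the inputs only through the sums $s(H)$. The vector $x_\C$ is determined by $s_\C$ and $Y$. Finally, $\Or$ uses fresh randomness. By Lemma~\ref{lem:or}, given all the choices in step~1, the distribution of its reduced view depends only on $x_\C$ and the bits $X_H$. Hence the reduced view of the whole test has the same distribution on $\C$-equivalent inputs. \hfill$\blacksquare$

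\subsection{\bfseries Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:cut}}
\label{app:main}

The probability of a wrong output was bounded in Section~\ref{sec:pm}.

\emph{Termination and cost.} A uniform $n\times n$ matrix over $\F_2$ is invertible with probability
\[
\prod_{j=1}^n(1-2^{-j})\ \ge\ \frac12\Big(1-\sum_{j\ge2}2^{-j}\Big)=\frac14 .
\]
So $Q=VW^T$ is invertible with probability at least $1/16$, and the exact mode of $\Or$ takes at most $16$ trials in expectation. In both modes $2^{\ell_0}\ge n$, and in the exact mode $\ell_0=n^2$. It follows that $\Test(\ell_k)$, together with the second phase if it accepts, uses $O(1)$ calls and $O(\ell_k)$ bits per link in expectation.

The variables $\gamma_i$ in $\Test(\ell)$ have mean $2^\ell-1$. By Markov's inequality, step~1 rejects with probability at most $n2^\ell/B=n2^{-\ell}$. If step~1 passes then $g_i=\gamma_i$ for all $i$, so step~2 can reject only if $\gamma_i<s_i$ for some $i$. Since
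\[
\Pr[\gamma_i<s_i]=1-\theta^{s_i}\le s_i2^{-\ell},
\]
the test rejects with probability at most $(n+S)2^{-\ell}$.

Let $K$ be the least $k\ge1$ with $2^{\ell_k}\ge4(n+S)$. Every test from the $K$th on rejects with probability at most $1/4$, so test $K+j$ is reached with probability at most $4^{-j}$. In particular, the protocol halts with probability one. The expected number of bits per link is at most a constant times
\[
\sum_{k<K}\ell_k+\sum_{j\ge0}4^{-j}2^j\ell_K\le3\ell_K .
\]
By the minimality of $K$,
\[
\ell_K\le2\max\{\ell_0,\log(4(n+S))\}=O(\ell_0+\log(S+1)).
\]
This gives both bounds on the number of bits.

The expected number of calls is $O(K)$. Since $n\ge2$, we have $2^{\ell_k}\ge n^{2^k}\ge n2^{2^k-1}$. Also $4(n+S)\le4n(S+1)$. Hence $K\le\lceil\log(3+\log(S+1))\rceil$, which is $O(\log\log(S+4))$.

\emph{Privacy.} Let $\C$ be arbitrary, and let $s$ and $s'$ be $\C$-equivalent. Assign independent randomness to every test, whether or not it is reached, and let $R_k$ be the reduced view of $\Test(\ell_k)$. On a fixed input the $R_k$ are independent. By Lemma~\ref{lem:test}, the sequence $(R_k)_{k\ge1}$ has the same distribution on $s$ and on $s'$.

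Each $R_k$ determines whether its test accepts. The reduced view of the protocol consists of the $R_k$ up to the first acceptance, followed by the values $s(H)\bmod(B+1)$. It therefore has the same distribution on $s$ and on $s'$. By Lemma~\ref{lem:sum}, so does the view. This proves Corollary~\ref{cor:cut}. When $\C$ is not a vertex cut, it is the second claim of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\subsection{\bfseries Proof of Theorem~\ref{thm:char}}
\label{app:char}

\emph{Trees.} Encode the elements of $\M$ by finite strings. On a fixed schedule, the agents pass unmasked partial sums to a root and pass $S$ back. Suppose that $\C$ is not a vertex cut, and take a link with an endpoint in $\C$. Deleting this link splits the tree in two, and the honest agents all lie on one side because they are connected. The sum of the inputs on either side is thus determined by $s_\C$ and $S$. Hence so is every message seen by $\C$.

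\emph{Finitely many summands.} Fix a public sequence in which every element of $\M$ occurs infinitely often. The agents run one stage for each term $z$. Let $D=D(z)$, which contains $0$ and $z$, and let $D_n$ be the finite set of sums of $n$ elements of $D$. The subgroup of $\R^d$ generated by $D$ is finitely generated and torsion-free, so it is isomorphic to some $\Z^b$. Reducing coordinates modulo a large integer gives a homomorphism $\phi$ from it to a finite abelian group that is injective on $D_n$. The stage is as follows.

\begin{enumerate}
\item Agent $i$ draws a uniform $g_i\in D$. The agents call $\Sum$ on the values $\phi(g_i)$, and so learn $g(\V)$. If $g(\V)\ne z$, the stage ends.
\item Agent $i$ sets $x_i=1$ if $s_i\ne g_i$, and $x_i=0$ otherwise. The agents run $\Or$ in the exact mode. If it returns $0$, they output $z/n$ and halt.
\end{enumerate}

An output is produced only if $s=g$ and $g(\V)=z$, so it is correct. Every $s_i$ lies in $D(S)$. Hence each stage with $z=S$ produces an output with probability $|D(S)|^{-n}$, and the protocol halts with probability one.

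For privacy, note that $g(H)\in D_n$ because $0\in D$. So, apart from $s_\C$, the reduced view of step~1 amounts to the choices of $\C$ and the sums $g(H)$. Their distribution does not depend on the inputs. Condition on them, and suppose that $g(\V)=z$. The vectors $g_H$ are independent, and $g_H$ is uniform on
\[
F_H=\{y\in D^H:y(H)=g(H)\}.
\]
If $s(H)=g(H)$, then for each $i\in H$,
\[
z-s_i=s(H\setminus\{i\})+g(\V\setminus H)\in\M ,
\]
and so $s_H\in F_H$. Thus $X_H=0$ with probability $1/|F_H|$ if $s(H)=g(H)$, and with probability $0$ otherwise. This depends on $s_H$ only through $s(H)$.

As in Appendix~\ref{app:test}, Lemma~\ref{lem:or} now shows that the reduced view of a stage has the same distribution on $\C$-equivalent inputs. The stages use independent randomness, and the reduced view of each determines whether it is the last. So the same holds for the whole protocol, and Lemma~\ref{lem:sum} gives privacy.

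\emph{Impossibility.} Suppose that $\G$ has a cycle and that $D(z)$ is infinite. Split the cycle into three nonempty arcs. Then, one at a time, add each remaining agent to a part that already contains one of its neighbors. This partitions $\V$ into connected sets $\V_1,\V_2,\V_3$, any two of which are joined by a link. None of the three is a vertex cut.

Pick $j_k\in\V_k$. Let $P_{a,b,c}$ be the distribution of the execution in which $j_1,j_2,j_3$ hold $a,b,c$ and all other agents hold $0$. Let $\tau_{kl}$ be the record of the messages between $\V_k$ and $\V_l$, with their links and rounds. It is finite with probability one, so it takes values in a countable set.

Assume that the protocol has error $\delta$ and is $\V_k$-private within $\varepsilon$ for each $k$. Following~\cite{cgk}, we move inputs between the parts. Let $a\in D(z)$ and $b=z-a$. By privacy against $\V_3$, the distributions of $\tau_{13}$ under $P_{a,b,0}$ and $P_{z,0,0}$ are within $\varepsilon$. For $\tau_{12}$, pass from $P_{a,b,0}$ to $P_{a,0,b}$ by privacy against $\V_1$, and then to $P_{z,0,0}$ by privacy against $\V_2$. The total distance is at most $2\varepsilon$.

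Fix $\eta>0$. Choose finite sets $F_2$ and $F_3$ that contain $\tau_{12}$ and $\tau_{13}$, respectively, with probability at least $1-\eta$ under $P_{z,0,0}$. Let $F=F_2\times F_3$. For $\tau\in F$, let $E_\tau$ be the event that $(\tau_{12},\tau_{13})=\tau$ and $j_1$ outputs $z/n$. By a union bound, for every $a\in D(z)$,
\begin{equation}
\label{eq:mass}
\sum_{\tau\in F}P_{a,z-a,0}(E_\tau)\ge1-\delta-3\varepsilon-2\eta .
\end{equation}

Run the agents of $\V_1$ by themselves, with $j_1$ holding $a$ and with incoming messages taken from $\tau$. Let $\alpha_a(\tau)$ be the probability that they send exactly the outgoing messages in $\tau$ and that $j_1$ outputs $z/n$. Define $\beta_b(\tau)$ in the same way for $\V_2\cup\V_3$, with $j_2$ holding $b$, with $j_3$ holding $0$, and with no condition on the output. By induction on the rounds, the real execution has record $\tau$ exactly when both sides reproduce $\tau$. The two sides have independent randomness, so for all $a,b\in\M$,
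\[
P_{a,b,0}(E_\tau)=\alpha_a(\tau)\beta_b(\tau).
\]

The set $D(z)$ is infinite and $[0,1]^F$ is compact. Hence there are distinct $a,a'\in D(z)$ with
\[
\sum_{\tau\in F}|\beta_{z-a}(\tau)-\beta_{z-a'}(\tau)|\le\eta .
\]
By~\eqref{eq:mass} and $\alpha_a(\tau)\le1$, agent $j_1$ outputs $z/n$ under $P_{a,z-a',0}$ with probability at least $1-\delta-3\varepsilon-3\eta$. These inputs do not add up to $z$, so that probability is at most $\delta$. Letting $\eta\to0$ gives $2\delta+3\varepsilon\ge1$. \hfill$\blacksquare$

\subsection{\bfseries Proof of Theorem~\ref{thm:rounds}}
\label{app:rounds}

We use the sets $\V_k$, the agents $j_k$ and the distributions $P_{a,b,c}$ of Appendix~\ref{app:char}. Call a random variable \emph{tight} over a family of input triples if, for every $\eta>0$, a single finite set contains it with probability at least $1-\eta$ under every triple in the family. A finite tuple of tight variables is tight.

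We need one more closure property. Let $\rho$ be the randomness of one part, let $h$ be tight, and let $\psi$ be a fixed function with countably many values. Then $\psi(\rho,h)$ is tight. Indeed, $h$ lies in a finite set $F$ except with probability $\eta/2$. For each $h_0\in F$, the distribution of $\psi(\rho,h_0)$ does not depend on the inputs, so this variable lies in a finite set except with probability $\eta/(2|F|)$. A union bound gives the claim.

Let $h_r$ be the record of all messages between different parts in the first $r$ rounds. We show by induction that $h_r$ is tight over $\N^3$. This is clear for $r=0$. Consider the messages from $\V_k$ to $\V_l$ in round $r+1$. They belong to the view of $\V_l$. By privacy, their distribution is unchanged if the input of $j_k$ is set to $0$ and its value is added to the input held in the third part. It therefore suffices to prove tightness over the triples in which $j_k$ holds $0$. For these triples, the messages are a fixed function of $h_r$ and the randomness of $\V_k$, so they are tight. Applying this to all six ordered pairs $(k,l)$ shows that $h_{r+1}$ is tight.

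Finally, consider the triples $(S,0,0)$ with $S\in\N$. The output of $j_2$ after $r$ rounds, taken to be a special symbol if there is none yet, is a fixed function of $h_r$ and the randomness of $\V_2$. It is therefore tight. Some finite set contains it with probability at least $1-\eta$ for every $S$, and $S/n$ lies outside this set when $S$ is large. \hfill$\blacksquare$

\end{document}
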